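# False Clusters in Discrete Latent Variable Models: Sharp Thresholds on the Major Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise cluster comparison (PCC) finds latent variables by comparing cluster centers. It relies on each center showing, on the indicators of a latent, the major values of a single state. We determine when this holds if the centers are the *peaks* of the observed distribution, that is, its local maxima in Hamming distance. Consider a pure measurement model with any structural model, and a latent with $k$ states whose indicators take a state-specific major value with probability at least $\theta$. If $\theta\ge k/(k+1)$, the peaks show no false pattern on these indicators, and for every smaller $\theta$ they can. If $k\ge12$ and $\theta\ge k/(k+2)$, they show at most two false patterns, however many indicators there are. For every smaller $\theta$, a single latent with $n$ indicators of $k+2$ values can have $\Omega(n^{k-1})$ false peaks, and PCC then splits it into at least $n/2$ latents. We also locate both thresholds for every number of indicator values and every neighborhood radius. For radii above one, the exclusion of false peaks assumes a positive latent distribution and sufficiently many indicators. All results concern the exact distribution.

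**Keywords:** causal discovery, clustering, latent class model, modes of mixtures, pure measurement model

## 1. Introduction

A discrete latent variable is expected to leave one cluster in the data for each of its states. Asbeh and Lerner (2016) turned this expectation into a method for learning latent variable models (LVMs). Each state of a latent gives each indicator a most probable, or *major*, value, and different states give different major values. Two cluster centers should therefore differ on all indicators of a latent or on none. Their algorithm, LPCC, compares centers in pairs and introduces a latent for each maximal set of observed variables that always change together.

Their assumptions place no lower bound on the probability of a major value, which they call the major local effect. They leave open how sensitive the method is to these probabilities and what must be required of the clustering. This paper addresses both questions for clusters defined by local maxima.

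Frequency alone does not single out the right patterns. Take a uniform binary latent with 50 binary indicators, whose major effects are 0.9 in one state and 0.99 in the other. Every pattern that is one error away from the second major configuration is more frequent than the first major configuration. Such a pattern is nevertheless easy to reject, because it has a more frequent neighbor. We therefore take the centers to be the patterns that are more probable than all others within Hamming distance $\rho$, as in mode-based analysis of categorical distributions (Chen et al., 2013; Chen and Quadrianto, 2016).

The closest earlier work is by Montúfar and Morton (2015, Section 3.3). They show that a mixture of $k$ product distributions has at most $k$ *strong* modes, which are patterns more probable than all their neighbors together. They also give a two-component mixture with three ordinary modes, and Montúfar and Rauh (2015) note that the general bound for ordinary modes was unknown. For Gaussian mixtures, Ray and Lindsay (2005) locate modes through the posterior weights of the components, an idea that we borrow. Extra Gaussian modes are constructed by Edelsbrunner et al. (2013) and Améndola et al. (2020). A separate line of work identifies discrete LVMs algebraically (Allman et al., 2009; Chen et al., 2024; Gu, 2025), but does not describe their clusters. We know of no earlier sharp condition on the probability tables that bounds the number of ordinary modes independently of the number of indicators.

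We find two thresholds on the smallest major effect $\theta$ of a latent with $k$ states. False patterns become possible below the first, and their number becomes unbounded below the second. Between the thresholds there are very few of them (Table 1).

| Bound on the major effects | Largest number of false patterns |
|---|---|
| $\theta\ge\frac{k}{k+1}$ | 0 |
| $\frac{k+2}{k+4}\le\theta<\frac{k}{k+1}$ | 1 |
| $\frac{k}{k+2}\le\theta<\frac{k+2}{k+4}$ | at most 2, and exactly 2 if $\theta<\frac{k+1}{k+3}$ |
| $\theta<\frac{k}{k+2}$ | unbounded |

Table 1: False patterns that peaks of radius one can show on the indicators of a latent, over all structural models and all numbers of indicators. Here $k\ge12$, and indicators have $q\ge k+2$ values.

For example, suppose that all major effects are at least 0.9. A latent with at most 9 states has no false pattern, and one with at most 18 states has at most two. A latent with 19 states can have arbitrarily many, if its indicators have 21 values.

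For a general radius $\rho$ and $q\ge k$ values, the two thresholds on the odds $\lambda=\theta/(1-\theta)$ are

$$\lambda_1=k^{1/\rho}\qquad\text{and}\qquad\lambda_2=\max\Big\{1,\ \tfrac12\min(k,q-2)^{1/\rho}\Big\}.\tag{1}$$

For $\rho>1$, the guarantee at $\lambda_1$ assumes a positive latent distribution and enough indicators.

The paper is organized as follows:

- **Section 2: Preliminaries** gives the assumptions, the definitions, and the inequalities that peaks satisfy;
- **Section 3: The appearance of false clusters** establishes the first threshold;
- **Section 4: The number of false clusters** establishes the second threshold and the bounds between the two;
- **Section 5: Discussion and future research** describes the scope of the results; and
- **Appendix A** contains the longer proofs.

## 2. Preliminaries

**Assumption 1** *The model is a Bayesian network on finitely many finite-valued variables. Each observed variable has no children and exactly one parent, which is latent. Each latent has at least two states and at least two observed children, called its indicators.*

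The structural model, meaning the graph among the latents, may be any directed acyclic graph.

Fix a latent $L$ with states $1,\dots,k$ and indicators $X_1,\dots,X_n$, whose values lie in $\{1,\dots,q\}$ with $q\ge k$. Write $p_i(c\mid d)=P(X_i=c\mid L=d)$. Under Assumptions 6 and 7 of Asbeh and Lerner (2016), the values of each indicator can be renamed so that the major value of state $d$ is $d$. We add a quantitative bound, with $0<\theta<1$ and $\lambda=\theta/(1-\theta)$.

**Assumption 2** *For all $i$ and $d$, the value $d$ is the unique maximizer of $p_i(\cdot\mid d)$, and $p_i(d\mid d)\ge\theta$.*

Both assumptions hold throughout. Unless stated otherwise, Assumption 2 is required only for $L$.

**Definition 1** *A pattern is a configuration of all observed variables. A pattern $x$ is a $\rho$-peak if $P(x)>P(y)$ for every pattern $y\ne x$ within Hamming distance $\rho$ of $x$.*

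**Definition 2** *The trace of a pattern on $L$ is its restriction to the indicators of $L$. A trace is true if it equals $(d,\dots,d)$ for a state $d$, and false otherwise. $F_\rho(L)$ is the number of distinct false traces of $\rho$-peaks on $L$. A peak is false if it has a false trace.*

Every $\rho$-peak is a 1-peak, so $F_\rho(L)\le F_1(L)$. If $L$ is the only latent, $F_\rho(L)$ is the number of false $\rho$-peaks. The next definition applies the grouping rule of Asbeh and Lerner to peaks.

**Definition 3** *The PCC of two $\rho$-peaks is the set of observed variables on which they differ. Two observed variables belong to the same maximal set of observed variables (MSO) if every such PCC contains both or neither.*

In proving upper bounds on $F_\rho(L)$, we may suppose that all $p_i(c\mid d)$ are positive. Indeed, mix each row $p_i(\cdot\mid d)$ with a small amount of a positive row that gives probability $\theta$ to $d$. This preserves Assumption 2. It also preserves every peak, because peaks are defined by finitely many strict inequalities.

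The *posterior* of a peak $x$ is the vector $w$ with $w_d=P(L=d\mid x)$.

**Lemma 1** *Let the tables $p_i$ be positive, and let $x,x'$ be $\rho$-peaks with posteriors $w,w'$.*

1. *If $I$ is a nonempty set of at most $\rho$ indicators of $L$ with $x_i\ne d$ for all $i\in I$, then*
$$w_d\,\theta^{|I|}<\prod_{i\in I}p_i(x_i\mid d).$$
*In particular, $w_d\lambda^{|I|}<1$.*

2. *Suppose that $x_i=a\ne b=x'_i$ for an indicator of $L$, and put $r_d=p_i(b\mid d)/p_i(a\mid d)$. Then*
$$\sum_d\big(w_dr_d+w'_d/r_d\big)<2.$$
*Moreover, $r_b\ge\lambda$ if $b\le k$, and $1/r_a\ge\lambda$ if $a\le k$.*

3. *In the situation of part 2, $\lambda(w_d+w'_d)<1$ for every state $d\notin\{a,b\}$.*

**Proof** If $y$ differs from $x$ only on a set $I$ of indicators of $L$, Assumption 1 gives

$$\frac{P(y)}{P(x)}=\sum_d w_d\prod_{i\in I}\frac{p_i(y_i\mid d)}{p_i(x_i\mid d)}.\tag{2}$$

For part 1, set $y_i=d$ on $I$ and keep only the term of state $d$. For part 2, apply (2) to the change from $a$ to $b$ in $x$ and to the reverse change in $x'$, and add. The bounds on $r_a$ and $r_b$ follow from Assumption 2. For part 3, part 1 gives $\theta(w_d+w'_d)<p_i(a\mid d)+p_i(b\mid d)\le1-\theta$. ■

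## 3. The appearance of false clusters

Consider a uniform binary latent with two indicators. Each copies the latent with probability $\theta$. Otherwise, $X_1$ reports 1 and $X_2$ reports 2. The patterns $(1,1)$ and $(2,2)$ each have probability $\theta/2$, and $(1,2)$ has probability $1-\theta$. For $1/2<\theta<2/3$, the only peak is the false pattern $(1,2)$.

### 3.1 Models without false clusters

The value $2/3$ in this example is the worst case for a binary latent, whatever the rest of the model is. For larger radii we also need the true patterns to stand out.

**Lemma 2** *Suppose that every latent has at most $k$ states, has at least $n_0$ indicators, and satisfies Assumption 2 with $\lambda>1$. Suppose that every joint configuration of the latents has probability at least $\pi>0$, and that*

$$\lambda^{\rho-n_0}(k/\theta)^\rho<\pi(1-1/\lambda).\tag{3}$$

*Then every pattern whose traces are all true is a $\rho$-peak.*

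**Theorem 1**

1. *If $\lambda\ge k$, then $F_\rho(L)=0$ for every $\rho\ge1$.*
2. *If $\lambda^\rho\ge k$ and the hypotheses of Lemma 2 hold, then the $\rho$-peaks are exactly the patterns whose traces are all true. The MSOs are then exactly the indicator sets of the latents.*

**Proof of part 1** The posterior of a peak $x$ has an entry $w_d\ge1/k$. Then $\lambda w_d\ge1$, so Lemma 1(1) forces $x_i=d$ for every indicator of $L$. ■

Lemma 2 and part 2 are proved in Appendix A.

### 3.2 Sharpness

**Theorem 2** *Let $\lambda^\rho<k$ and $q\ge k$. For every multiple $n$ of $k$, there is a model with one uniform latent, $n$ indicators, and a false $\rho$-peak. For large $n$, this model has at least $k$ MSOs. If $q>k$, a false $\rho$-peak can occur for every $n\ge2$.*

**Proof** Raising $\theta$ only strengthens Assumption 2. Raise it strictly, so that $\lambda>1$ and still $\lambda^\rho<k$. Let $x$ be a pattern in which every state appears $n/k$ times. For the last claim, take instead $x=(k+1,\dots,k+1)$.

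Let $X_i$ copy $L$ with probability $\theta$ and report $x_i$ otherwise. Then $P(x\mid L=d)$ is the same for every $d$, so it equals $P(x)$.

Let $y$ be at distance $j$ from $x$, where $1\le j\le\rho$. A value $y_i\ne x_i$ can be produced only by the state $y_i$, so at most one state can produce $y$. Hence $P(y)\le\lambda^jP(x)/k<P(x)$, and $x$ is a false $\rho$-peak.

For large $n$, each pattern $(d,\dots,d)$ is a $\rho$-peak by Lemma 2. With the first choice of $x$, its PCC with $x$ omits exactly the indicators with $x_i=d$. These PCCs separate the indicators into at least $k$ MSOs. ■

The posterior at this false peak is uniform. It is a discrete counterpart of the extra Gaussian mode at the center of a simplex (Edelsbrunner et al., 2013).

## 4. The number of false clusters

### 4.1 At most two false traces

By Lemma 1(1), the posterior of a false trace is spread over more than $\lambda$ states. By Lemma 1(3), two such posteriors can overlap only a little. Between the two thresholds, this leaves almost no room.

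**Theorem 3**

1. *If $\lambda\ge k/2+1$, then $F_1(L)\le1$.*
2. *If $\lambda\ge\max\{k/2,\,6\}$, then $F_1(L)\le2$.*

**Proof** For each false trace, choose a 1-peak with that trace and put $u=\lambda w$, where $w$ is its posterior. A false trace differs from $(d,\dots,d)$ for every state $d$. Lemma 1(1) therefore gives

$$0\le u_d<1\quad\text{for all }d,\qquad\sum_du_d=\lambda.$$

Take two distinct false traces, with vectors $u$ and $u'$. Choose an indicator on which the first shows $a$ and the second shows $b\ne a$. By Lemma 1(3), $u_d+u'_d<1$ for $d\notin\{a,b\}$. For the at most two remaining states, $u_d+u'_d<2$. Summing gives $2\lambda<k+2$, which proves part 1.

For part 2, associate with this pair the number $e=u_b+u'_a$, where a term is zero if its index exceeds $k$. We derive two inequalities involving $e$.

First, the vector $u+u'-\mathbf 1$ can be positive only at $a$ and $b$. Its entries there are less than $u'_a$ and $u_b$, respectively, so its positive part has sum at most $e$. Its total sum is $2\lambda-k\ge0$. Hence

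$$\|u+u'-\mathbf 1\|_1\le2e.\tag{4}$$

Second, Lemma 1(2) can be written as

$$\sum_d\big(u_dr_d+u'_d/r_d-u_d-u'_d\big)<0.$$

Every summand is at least $2\sqrt{u_du'_d}-u_d-u'_d\ge-|u_d-u'_d|$. If $b\le k$, then $r_b\ge\lambda$, and the summand at $b$ is at least

$$(\lambda-1)u_b-u'_b\ \ge\ (\lambda-2)u_b-|u_b-u'_b|.$$

If $a\le k$, the summand at $a$ is likewise at least $(\lambda-2)u'_a-|u_a-u'_a|$. Therefore

$$(\lambda-2)e<\|u-u'\|_1.\tag{5}$$

Now suppose that there are three false traces, with vectors $u^1,u^2,u^3$. Number them so that $e_{12}$ is the largest of the three values of $e$. Since

$$u^1-u^2=(u^1+u^3-\mathbf 1)-(u^2+u^3-\mathbf 1),$$

inequalities (5) and (4) give

$$(\lambda-2)e_{12}<\|u^1-u^2\|_1\le2e_{13}+2e_{23}\le4e_{12}.$$

This is impossible when $\lambda\ge6$. ■

Theorem 2 shows that one false trace can occur whenever $\lambda<k$. The bound of two is also attained.

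**Proposition 1** *If $k\ge3$, $q>k$, and $\lambda<(k+1)/2$, there is a model with one latent, four indicators, and two false 1-peaks.*

### 4.2 The bounded range

We now allow any radius and any number of values. Put

$$s=\min(k,q-2).$$

For any two distinct values of an indicator, at most $s$ states have neither of them as their major value.

**Theorem 4** *Suppose that $\lambda>1$ and that either $(2\lambda)^\rho>s$, or $\rho=1$ and $2\lambda=k$. Then $F_\rho(L)$ is bounded by a constant that depends only on $k$, $\theta$, and $\rho$. The same holds for the number of MSOs that contain an indicator of $L$.*

Proposition 1 and Theorem 4 are proved in Appendix A. The factor 2 arises as follows. Among many peaks, some have nearly equal posteriors. Where two such peaks differ, their two values must be nearly equally likely under the leading state. Each value then receives at most about half of the minor probability $1-\theta$.

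### 4.3 The unbounded range

To reverse this argument, we divide the minor probability almost equally between two values. We then tune the division so that many well-separated patterns have exactly the same probability. The next lemma, proved in Appendix A, supplies the tuning.

Call $z\in[0,1]^m$ a *step vector* if it has the form $(1,\dots,1,0,\dots,0)$. The two constant vectors are included, so there are $m+1$ step vectors.

**Lemma 3** *Let $0<\beta_0<\dots<\beta_m<1$. For $z\in[0,1]^m$, put*

$$A(z)=(1-\beta_0)\prod_{t=1}^m\Big(\frac{1-\beta_t}{1-\beta_{t-1}}\Big)^{z_t},\qquad B(z)=\beta_0\prod_{t=1}^m\Big(\frac{\beta_t}{\beta_{t-1}}\Big)^{z_t}.$$

*Then $A(z)+B(z)\le1$, with equality exactly at the step vectors.*

**Theorem 5** *Let $q\ge k$, and consider either of the following cases:*

1. *$(2\max\{\lambda,1\})^\rho<s$, in which case put $\sigma=s$;*
2. *$\lambda\le1$, in which case put $\sigma=2$.*

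*For every $m\ge2$, there is a model with one uniform latent and $n=(\rho+1)(\sigma-1)m$ indicators that has at least $(m+1)^{\sigma-1}-2$ false $\rho$-peaks and at least $n/(\rho+1)$ MSOs.*

**Proof** Put $g=\rho+1$.

*Case 1.* Here $s\ge3$. Choose $\theta'>\max\{\theta,1/2\}$ whose odds $\lambda'$ satisfy $(2\lambda')^\rho<s$. Put $\gamma=(1-\theta')/2$, $a=s+1$, and $b=s+2$. Since $k\le s+2$, any state above $s$ is $a$ or $b$. Let all indicators report such a state without error.

Divide the indicators into groups $(j,t)$ of size $g$, where $2\le j\le s$ and $1\le t\le m$. For a small $\eta>0$ and $0\le t\le m$, put $\beta_{j,t}=1/j+t\eta$. For an indicator in group $(j,t)$ and a state $d\le s$, set

$$p(a\mid d)=\gamma,\qquad p(b\mid d)=\gamma r,\qquad p(d\mid d)=1-\gamma-\gamma r,$$

where

$$r^g=\begin{cases}(1-\beta_{j,t})/(1-\beta_{j,t-1}),&d<j,\\ \beta_{j,t}/\beta_{j,t-1},&d=j,\\ 1,&d>j.\end{cases}$$

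As $\eta\to0$, every $r$ tends to 1 and $p(d\mid d)$ tends to $\theta'$. Thus Assumption 2 holds for small $\eta$.

For $y\in\{a,b\}^n$, let $z_{j,t}$ be the fraction of group $(j,t)$ that shows $b$. Let $A_j,B_j$ be the quantities of Lemma 3 for the sequence $(\beta_{j,t})_t$ and the vector $z_j$, and put $B_1=1$. Because $\frac1d\prod_{j=d+1}^s(1-\frac1j)=\frac1s$,

$$P(y\mid L=d)=s\gamma^nB_d\prod_{j=d+1}^sA_j\qquad(d\le s).$$

States above $s$ produce only constant patterns. For nonconstant $y$, we therefore have

$$P(y)=\frac{s\gamma^n}{k}\,T_s,\qquad\text{where }T_1=1\text{ and }T_j=A_jT_{j-1}+B_j.\tag{6}$$

By Lemma 3 and induction, $T_s\le1$, with equality exactly when every $z_j$ is a step vector. Call these patterns *step patterns*. There are $(m+1)^{s-1}$ of them, and any two are at distance at least $g$. They include the two constant patterns of $\{a,b\}^n$.

Let $x$ be a nonconstant step pattern, and let $y\ne x$ be within distance $\rho$ of it. If $y\in\{a,b\}^n$, then $y$ is not a step pattern, and (6) gives $P(y)<P(x)$. Otherwise, $y$ contains a value that at most one state can produce. As $\eta\to0$, its probability tends to a limit of at most

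$$\frac{\gamma^n}{k}\Big(\frac{\theta'}{\gamma}\Big)^\rho=\frac{\gamma^n}{k}(2\lambda')^\rho<\frac{s\gamma^n}{k}=P(x).$$

There are finitely many comparisons, so all of them hold for small $\eta$. Every nonconstant step pattern is then a false $\rho$-peak.

To isolate group $(j,t)$, compare two step patterns that differ only on that group and have $z_{j'}=(1,0,\dots,0)$ for some $j'\ne j$. Both are nonconstant, and their PCC is exactly the group. Hence every MSO lies within one group.

*Case 2.* Let all indicators report states above 2 without error. Divide the indicators into $m$ groups of size $g$, and put $\beta_t=(t+1)/(m+2)$. In states 1 and 2, an indicator of group $t$ takes only the values 1 and 2, with odds

$$\frac{p(2\mid1)}{p(1\mid1)}=\Big(\frac{1-\beta_t}{1-\beta_{t-1}}\Big)^{1/g},\qquad\frac{p(2\mid2)}{p(1\mid2)}=\Big(\frac{\beta_t}{\beta_{t-1}}\Big)^{1/g}.$$

All major effects exceed $1/2\ge\theta$.

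For $y\in\{1,2\}^n$, let $z_t$ be the fraction of group $t$ that shows 2. Then $P(y\mid L=1)=K_1A(z)$ and $P(y\mid L=2)=K_2B(z)$ for constants $K_1,K_2$. Since $\beta_{m-t}=1-\beta_t$, the value of $p(1\mid1)$ in group $t$ equals that of $p(2\mid2)$ in group $m+1-t$. Taking products gives $K_1(1-\beta_0)=K_2\beta_m$, so $K_1=K_2$.

By Lemma 3, the $m+1$ step patterns are the only maximizers of $P$ on $\{1,2\}^n$. They are at mutual distance at least $g$. Every pattern of positive probability outside $\{1,2\}^n$ is at distance $n>\rho$ from them. They are therefore $\rho$-peaks, and $m-1$ of them are false. The PCCs of consecutive step patterns are the individual groups. ■

Theorems 4 and 5 show that the number of false traces is bounded for $\lambda>\lambda_2$ and can be arbitrarily large for $\lambda<\lambda_2$, with $\lambda_2$ as in (1). For $\rho=1$, $q\ge k+2$, and $\theta<k/(k+2)$, Theorem 5 gives $\Omega(n^{k-1})$ false peaks for fixed $k$, and at least $n/2$ MSOs.

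### 4.4 Other structural models

The constructions do not depend on having a single latent or on exact relations among the parameters.

**Proposition 2** *Take a model constructed in Theorem 2 or 5, and any directed acyclic graph on $\ell$ latents with $k$ states each. Give each latent a copy of the model's indicators. There is a nonempty open set of parameters on which every concatenation of $\ell$ of the model's $\rho$-peaks is a $\rho$-peak. On this set, Assumption 2 holds for all latents, as do Assumptions 6 and 7 of Asbeh and Lerner (2016).*

**Proof** Make the exogenous latents uniform. Let each endogenous latent equal the sum of its parents modulo $k$ with probability $\varepsilon$, and be uniform otherwise. For $\varepsilon>0$, its major value is unique and changes whenever exactly one parent changes.

At $\varepsilon=0$, the observed distribution is a product, so concatenations of $\rho$-peaks are $\rho$-peaks. This persists for small $\varepsilon>0$. The major effects of the constructed indicators strictly exceed $\theta$. All required inequalities are thus strict, and they hold on a neighborhood of these parameters. ■

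False peaks can also attract almost all of the data. Take $\ell$ independent copies of a fixed model from Theorem 2. With probability tending to one as $\ell\to\infty$, a data point shows the false peak on at least one copy. Steepest ascent within radius $\rho$ never changes that copy, because every such change lowers its factor in the product.

## 5. Discussion and future research

For clusters defined by peaks, the results delimit the grouping rule of PCC:

1. Major effects of at least $k/(k+1)$ guarantee that the indicators of a latent change together between peaks. No restriction on the structural model is needed, and the constant is optimal for radius one.
2. For radius one, $k\ge12$, and $q\ge k+2$, the largest number of false traces jumps from two to infinity as $\theta$ falls below $k/(k+2)$.
3. A larger radius moves both thresholds toward $\theta=1/2$, as given by (1). No fixed radius bounds the number of false traces when $\theta\le1/2$.

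These are limits of clustering by peaks and do not imply that the models are unidentifiable. For $\theta>1/2$, every indicator table has rank $k$ by diagonal dominance. The parameters of a single latent with $k$ states of positive probability and at least three indicators are then determined, up to relabeling, by Kruskal's theorem (see Allman et al., 2009). We also make no claim about the self-organizing map or the iterative selection of clusters used in the LPCC implementation.

Several questions remain:

1. Locating exactly the step from one false trace to two, which for $k\ge3$ and $q>k$ lies between $\lambda=(k+1)/2$ and $\lambda=(k+2)/2$;
2. Finding the exact bound at $\theta=k/(k+2)$ for $3\le k\le11$, where Theorem 4 gives only a constant;
3. Deciding the boundary case $\lambda=\lambda_2>1$ when $\rho\ge2$ or $q<k+2$; and
4. Determining how many samples are needed to recover the peaks above the first threshold.

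## Appendix A. Proofs of propositions, lemmas, and theorems

**Proof of Lemma 2** Let $x$ be the pattern of true traces for a latent configuration $l$, and put $Q=P(x\mid l)$. Let $y\ne x$ be within distance $\rho$ of $x$. Under $l$, each changed coordinate multiplies the likelihood by at most $1/\lambda$. Thus $P(y\mid l)\le Q/\lambda$.

For $l'\ne l$, compare $P(y\mid l')$ with $Q$ factor by factor. An indicator whose parent has the same state in $l$ and $l'$ contributes a ratio of at most 1. Any other indicator contributes at most $1/\lambda$ if $y_i=x_i$, and at most $1/\theta$ otherwise. At least $n_0-\rho$ of these other indicators have $y_i=x_i$. By (3),

$$P(y\mid l')\le Q\lambda^{\rho-n_0}\theta^{-\rho}<Q\pi(1-1/\lambda).$$

Hence $P(y)<P(l)Q/\lambda+Q\pi(1-1/\lambda)\le P(l)Q\le P(x)$. ■

**Proof of Theorem 1, part 2** Let $x$ be a $\rho$-peak and $L$ a latent. Choose a state $d$ with $w_d\ge1/k$, and let $D$ be the set of indicators of $L$ with $x_i\ne d$. Since $w_d\lambda^\rho\ge1$, Lemma 1(1) gives $|D|<\rho$. It also gives $p_i(x_i\mid d)>\theta/k$ for $i\in D$.

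The likelihood of the trace under any other state, divided by its likelihood under $d$, is therefore at most $\lambda^{\rho-n_0}(k/\theta)^\rho$. Given the indicators of all other latents, state $d$ has probability at least $\pi$. Indeed, this probability is an average of the probabilities of $d$ given configurations of the other latents, and each of those is at least $\pi$. Bayes' rule and (3) now give

$$1-w_d\le\frac{1-w_d}{w_d}\le\frac{\lambda^{\rho-n_0}(k/\theta)^\rho}{\pi}<1-\frac1\lambda.$$

Thus $\lambda w_d>1$, and Lemma 1(1) forces $D=\emptyset$. Together with Lemma 2, this identifies the $\rho$-peaks.

Indicators of the same latent change together between these peaks. Indicators of different latents are separated by comparing two latent configurations that differ in one latent only. ■

**Proof of Proposition 1** Raise $\theta$ so that $\sqrt3<\lambda<(k+1)/2$. Put $a=1$. Put $b=2$ if $k$ is even, and $b=k+1$ if $k$ is odd. Call the states in $\{a,b\}$ *shared*, and divide the other states into equal halves $H$ and $H'$. Let $x=(a,a,b,b)$ and $x'=(b,b,a,a)$.

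Each $X_i$ copies $L$ with probability $\theta$. Otherwise, it reports $x_i$ if $L\in H$, reports $x'_i$ if $L\in H'$, and reports the other member of $\{a,b\}$ if $L$ is shared. We use a prior that is constant on the shared states and constant on $H\cup H'$. By symmetry, it suffices to make $x$ a 1-peak.

The posterior at $x$ gives a weight $\omega$ to each shared state and a weight $\omega'$ to each state of $H$. By choosing the prior, we can obtain any positive weights with total one. Changing one coordinate of $x$ multiplies its probability by:

- $\omega'\lambda$, if the new value lies in $H$;
- $\omega(\lambda+1/\lambda)$ for even $k$, and at most $\omega\lambda$ for odd $k$, if the change is between $a$ and $b$;
- zero, in all other cases.

These factors are below one when $\omega$ and $\omega'$ are below the corresponding upper limits. Suitable weights exist if these limits, summed over the states involved, exceed one. For odd $k$, the sum is $(k+1)/(2\lambda)>1$. For even $k$, since $\lambda^2>3$, it is

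$$\frac{k/2-1}{\lambda}+\frac{2\lambda}{\lambda^2+1}>\frac{k+1}{2\lambda}>1.\qquad■$$

**Proof of Theorem 4** Let $\varepsilon>0$ be small. Its choice, and the constants in $O(\cdot)$, depend only on $k$, $\theta$, and $\rho$.

Sort the $\rho$-peaks into bins according to a most probable posterior state $d^*$ and the integers $\lfloor w_d/\varepsilon\rfloor$ for $d=1,\dots,k$. There are at most $k(1+1/\varepsilon)^k$ bins. Fix a bin and a member $x$. Call an indicator $i$ of $L$ *unsettled* if $x'_i\ne x_i$ for some $x'$ in the bin.

Consider such an $i$ and $x'$, with the notation of Lemma 1(2). Put $\mu_d=\min(w_d,w'_d)$ and $\phi(r)=r+1/r-2\ge0$. Since $\sum_d\mu_d\ge1-k\varepsilon$, that lemma gives

$$\sum_d\mu_d\,\phi(r_d)<2k\varepsilon.\tag{7}$$

A state $d\in\{a,b\}$ has $\phi(r_d)\ge\phi(\lambda)>0$, so $w_d\le\mu_d+\varepsilon=O(\varepsilon)$. As $w_{d^*}\ge1/k$, it follows that $d^*\notin\{a,b\}$. At most $s$ states lie outside $\{a,b\}$. Hence $s\ge1$ and

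$$w_{d^*}\ge1/s-O(\varepsilon).$$

Since $\mu_{d^*}\ge1/k$, inequality (7) also gives $r_{d^*}=1+O(\sqrt\varepsilon)$. Both $a$ and $b$ are minor values of $d^*$, so

$$p_i(x_i\mid d^*)\le\frac{1-\theta}{1+r_{d^*}}=\frac{1-\theta}{2}+O(\sqrt\varepsilon).$$

Suppose first that $(2\lambda)^\rho>s$. If $\rho$ indicators were unsettled, Lemma 1(1) would give

$$\big(1/s-O(\varepsilon)\big)\theta^\rho<\Big(\frac{1-\theta}{2}+O(\sqrt\varepsilon)\Big)^\rho,$$

which fails for small $\varepsilon$. Suppose instead that $\rho=1$ and $2\lambda=k$. One unsettled indicator would give $1\le\lambda(w_{d^*}+w'_{d^*})<1$ by Lemma 1(3).

In both cases, fewer than $\rho$ indicators are unsettled. On each of them, every member of the bin shows a value $c$ with $p_i(c\mid d^*)\ge\theta/k$, by Assumption 2 or Lemma 1(1). There are at most $k/\theta$ such values. The bin therefore contains at most $(k/\theta)^{\rho-1}$ distinct traces, which bounds $F_\rho(L)$.

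Finally, each indicator of $L$ partitions the traces according to the value it shows. Two indicators that induce the same partition belong to the same MSO. A bounded set of traces has boundedly many partitions. ■

**Proof of Lemma 3** The points $(\log\beta_t,\log(1-\beta_t))$ lie on the graph of the strictly concave function $\xi\mapsto\log(1-e^\xi)$. Let $v_t$ be the vector from point $t-1$ to point $t$. These vectors have positive first coordinates and strictly decreasing slopes. The point $(\log B(z),\log A(z))$ equals point 0 plus $\sum_tz_tv_t$.

Suppose that $t<t'$, $z_t<1$, and $z_{t'}>0$. Increasing $z_t$ and decreasing $z_{t'}$ so that $B$ stays fixed strictly increases $A$. For a fixed value of $B$, the maximum of $A$ is thus attained only at a vector of the form $(1,\dots,1,\zeta,0,\dots,0)$.

The corresponding point lies on a chord between two consecutive points of the graph. It lies on the graph if $\zeta\in\{0,1\}$, and strictly below it otherwise. Points on the graph have $A+B=1$, and points below it have $A+B<1$. ■
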